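\documentclass[10pt, conference, compsocconf]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{myclaim}{Claim}
\newtheorem{mythm}{Theorem}

\newcommand{\tl}{\mathrm{top}}
\newcommand{\bl}{\mathrm{bot}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The ASAP--ALAP Lower Bound is Asymptotically Tight for Convex Loop Nests with Independent Affine Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tile algorithms are run as task graphs, and a practical schedule can only be judged against the optimal one. We determine this optimum asymptotically for a whole class of algorithms, on identical processing units without communication costs. The class consists of the loop nests on a convex domain, with bounded task weights and evenly distributed work, whose top and bottom levels are linearly independent affine functions of the loop indices up to $\Oh(1)$. Nothing else is assumed about the dependencies. Let $W(a,b)$ be the weight of the tasks with top level at least $a$ and bottom level at least $b$, and let $CP$ be the critical path. We prove that the optimal makespan on $p$ units is
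$$(1+o(1))\max\Bigl(CP,\ \max_{W(a,b)>0}\bigl(a+b+\tfrac{W(a,b)}{p}\bigr)\Bigr)$$
as the domain grows, uniformly in $p$. We also obtain, asymptotically, the least number of units that finish in exactly the time $CP$. The class contains tiled Cholesky, LU without pivoting and flat-tree QR. With $t\times t$ tiles and flop-based weights, their critical paths require about $0.1879t^2$, $0.2633t^2$ and $0.2110t^2$ units. For QR, the bound derived from the ALAP (As Late As Possible) schedule alone is not tight, and the ASAP (As Soon As Possible) schedule is needed too. The proof rests on a min-max theorem for log-concave measures in the plane.
\end{abstract}

\section{Introduction}

Dense linear algebra libraries cut a matrix into $t\times t$ tiles and hand the resulting task graph to a scheduler. On $p$ identical processing units, a graph of total work $TW$ and critical path $CP$ has an optimal makespan between $\max(TW/p,CP)$ and $TW/p+CP$~\cite{graham}. These bounds are up to a factor of two apart when the two terms are comparable. For a factorization, this happens when $p$ is of order $t^2$, which is where strong scaling stops.

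Quach and Langou~\cite{ql} studied this regime for the Cholesky factorization. They derived a lower bound from the ALAP (As Late As Possible) schedule, and they placed the number of units needed to reach the critical path between $0.185t^2$ and about $0.25t^2$. They asked for the asymptotic gap between their bounds to be closed. They also expected the ALAP approach to carry over to many tile algorithms, among them LU and QR.

We address the second, broader question: when does a bound of this kind give the true optimum? We prove that a two-sided version of the bound, which uses the ASAP (As Soon As Possible) schedule as well, is asymptotically tight under a geometric condition. The tasks must have bounded weights and fill a convex domain evenly, and their ASAP and ALAP times must be linearly independent affine functions of their indices, up to $\Oh(1)$. The scheduling problem then reduces to a volume computation and a maximization in two variables. We carry this out for Cholesky, LU and QR. The ALAP bound turns out to be asymptotically exact for the first two, but not for QR. As in~\cite{ql}, the units are identical and communication is free.

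The lower bound itself is classical. Its one-sided form goes back to Hu~\cite{hu}, who proved it tight for in-trees of unit tasks. The two-sided form is a simplified version of the bound of Fern\'andez and Bussell~\cite{fb}. It is not tight for general graphs, and our contribution is the matching schedule.

The closest work on tile algorithms, besides~\cite{ql}, is the following. Bouwmeester~\cite{thesis} computes ALAP bounds for Cholesky and QR. For Cholesky, he asks for the constant $\alpha$ such that $\alpha t^2$ units reach the critical path. Beaumont, Langou, Quach and Shilova~\cite{blqs} extend the Cholesky bound to general kernel weights, and find that a resource-limited ALAP schedule comes extremely close to it. The critical paths of tiled QR on unlimited units are studied in~\cite{bjlr}. We know of no earlier determination of the asymptotically optimal makespan of tiled QR on $\Theta(t^2)$ units, and of no general tightness theorem that covers these graphs.

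Two older lines of work are also related. Optimal processor counts were obtained, one graph at a time, for column-oriented Gaussian elimination~\cite{cmrt,mr} and for several systolic algorithms~\cite{ces}. General results for loop nests on convex domains, such as the near optimality of linear schedules~\cite{dkr} and the construction of affine schedules~\cite{feautrier}, assume unlimited units.

Section~\ref{sec:def} defines the class of graphs. Section~\ref{sec:sched} solves a continuous version of the problem by interpolating between ASAP and ALAP. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:tight} proves that they are tight. Section~\ref{sec:fact} treats the three factorizations.

\section{Context, Definitions, Assumptions}
\label{sec:def}

A task graph is a directed acyclic graph in which each task $X$ has a weight $w(X)>0$. The task occupies one processing unit for a time $w(X)$, without preemption. We write $\OPT(p)$ for the optimal makespan on $p$ units. For $T\geq CP$, we write $P(T)$ for the least number of units that can finish by time $T$.

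The \emph{top level} $\tl(X)$ is the largest weight of a path that ends at $X$, and the \emph{bottom level} $\bl(X)$ is the largest weight of a path that starts at $X$. In both cases $X$ itself is not counted. For a deadline $T\geq CP$, the ASAP and ALAP starting times of $X$ are
$$r_X=\tl(X),\qquad d_X=T-\bl(X)-w(X).$$
We have $0\leq r_X\leq d_X$. Along an edge $X\to Y$, both times increase by at least $w(X)$.

Fix an integer $n\geq2$, a compact convex set $\Omega\subset\R^n$ with nonempty interior, two numbers $c,w_0>0$, and two affine functions $x,y:\R^n\to\R$ whose linear parts are linearly independent. A sequence of task graphs indexed by $t$ is an \emph{affine family} if the following conditions hold, with constants independent of $t$.

\begin{itemize}
\item[(A1)] All weights lie between two positive constants, and $CP=ct+\Oh(1)$.
\item[(A2)] After the tasks of $\Oh(t^{n-2})$ paths are set aside, each remaining task $X$ has a position $v_X\in\mathbb{Z}^n$ within distance $\Oh(1)$ of $t\Omega$. We call these tasks \emph{regular}. Each position carries $\Oh(1)$ tasks. Each integer point of $t\Omega$ farther than some constant from the boundary carries total weight $w_0$.
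\item[(A3)] Every regular task satisfies
\begin{align*}
\tl(X)&=t\,x(v_X/t)+\Oh(1),\\
\bl(X)&=t\,y(v_X/t)+\Oh(1).
\end{align*}
\end{itemize}

The levels are those of the whole graph, and the edges enter the definition only through them and through the paths set aside. For the factorizations, $n=3$ and $v_X$ is the triple of loop indices. The conditions imply $x,y\geq0$ and $x+y\leq c$ on $\Omega$. We define
$$V(a,b)=w_0\,\mathrm{vol}\{v\in\Omega:\ x(v)\geq a,\ y(v)\geq b\}.$$

A function $f\geq0$ is \emph{log-concave} if $\log f$ is concave, with $\log0=-\infty$. Multiplying $f$ by the indicator of a convex set preserves this property. By Pr\'ekopa's theorem~\cite{prekopa}, so does integrating out some of the variables. We call the result of such an integration a \emph{marginal}.

Let $\Pi=\{(r,d):r\leq d\}$ be the half-plane of time windows, ordered coordinatewise. For $\tau\geq c$, let $\mu_\tau$ be the image of $w_0$ times the volume on $\Omega$ under the map $(x,\tau-y)$. This map has rank two. Hence $\mu_\tau$ has a bounded log-concave density, supported in $\{0\leq r\leq d\leq\tau\}$.

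\section{Schedules between ASAP and ALAP}
\label{sec:sched}

In this section, $\mu$ is any nonzero measure on $\Pi$ with bounded support and a bounded log-concave density $f$. It represents work distributed over time windows. We look for starting times that respect the dependencies and keep the load below a given capacity $\alpha>0$.

For $z=(r,d)\in\Pi$, let $s=d-r$ be the \emph{slack}, and for $0\leq\lambda\leq1$ let
$$\sigma_\lambda(z)=(1-\lambda)r+\lambda d=r+\lambda s.$$
Thus $\sigma_0$ is ASAP and $\sigma_1$ is ALAP. For a function $\theta:\Pi\to[0,1]$, we write $\sigma_\theta(z)=\sigma_{\theta(z)}(z)$. The first claim shows that $\sigma_\theta$ respects the dependencies whenever $\theta$ is nondecreasing.

\begin{myclaim}
\label{cl:room}
Let $\theta$ be nondecreasing with values in $[\eps,1-\eps]$, where $\eps\geq0$. If $z\leq z'$, then
$$\sigma_\theta(z')-\sigma_\theta(z)\geq\min(r'-r,d'-d)+\eps|s'-s|.$$
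\end{myclaim}

\begin{proof}
Put $\lambda=\theta(z)$. Since $\sigma_\theta(z')\geq\sigma_\lambda(z')$, the left side is at least $(1-\lambda)(r'-r)+\lambda(d'-d)$. The two increments differ by $|s'-s|$, and the larger one has a coefficient at least $\eps$.
\end{proof}

The work confined to a time interval $[a,b]$ is
$$M(a,b)=\mu\{r\geq a,\ d\leq b\}.$$
We call $[a,b]$, with $a<b$, \emph{locally tight} if $M(a,b)=\alpha(b-a)$ and $M(a',b')\leq\alpha(b'-a')$ for all $(a',b')$ near $(a,b)$. Its \emph{core} is the triangle $\{a\leq r\leq d\leq b\}$. We first schedule the work outside the core, before $a$ and after $b$. We then spread the core evenly over $[a,b]$.

\subsection{Outside the core}

A line through the corner $(a,b)$ divides the complement of the core into an early part and a late part:
\begin{align*}
E_\lambda&=\{z\in\Pi: r<a,\ \sigma_\lambda(z)\leq\sigma_\lambda(a,b)\},\\
F_\lambda&=\{z\in\Pi: d>b,\ \sigma_\lambda(z)\geq\sigma_\lambda(a,b)\}.
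\end{align*}
The first is a down-set and the second is an up-set. They overlap only on the line. We will run the first ASAP and the second ALAP.

\begin{myclaim}
\label{cl:outer}
If $[a,b]$ is locally tight, there is $\lambda\in[0,1]$ such that, for every interval $J$,
$$\mu(E_\lambda\cap\{r\in J\})\leq\alpha|J|,\quad \mu(F_\lambda\cap\{d\in J\})\leq\alpha|J|.$$
\end{myclaim}

\begin{proof}
Let $U_E$ and $U_F$ be the sets of $\lambda$ for which the first, respectively the second, inequality fails for some $J$. For fixed $J$, both measures are continuous in $\lambda$. So $U_E$ and $U_F$ are open in $[0,1]$.

We first show that every $\lambda\in U_E$ satisfies
\begin{equation}
\label{eq:heavy}
\mu(E_\lambda\cap\{r>a-\eta\})>\alpha\eta\quad\text{for small }\eta>0.
\end{equation}
Let $Q$ be the half-plane $\{\sigma_\lambda\leq\sigma_\lambda(a,b)\}$ if $\lambda>0$, and the whole plane if $\lambda=0$. Let $g(r)$ be the marginal of $f\mathbf{1}_Q$. For $r<a$ it is the marginal on $E_\lambda$, so $g(r_0)>\alpha$ for some $r_0<a$. For small $\eta$, the set $\{a\leq r<a+\eta,\ d\leq b\}$ has measure $M(a,b)-M(a+\eta,b)\geq\alpha\eta$, and all but $\Oh(\eta^2)$ of this measure lies in $Q$. Hence $\limsup_{r\downarrow a}g(r)\geq\alpha$. Log-concavity gives $g>\alpha$ on $(r_0,a)$, which proves~\eqref{eq:heavy}. Symmetrically, $\lambda\in U_F$ implies $\mu(F_\lambda\cap\{d<b+\eta\})>\alpha\eta$ for small $\eta$.

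If $1\in U_E$, then~\eqref{eq:heavy} gives $M(a-\eta,b)>\alpha(b-a+\eta)$, against local tightness. So $1\notin U_E$, and likewise $0\notin U_F$.

Suppose that some $\lambda\in(0,1)$ lies in both sets. Put $a'=a-\lambda\eta$ and $b'=b+(1-\lambda)\eta$, so that $\sigma_\lambda(a',b')=\sigma_\lambda(a,b)$. The set $\{r\geq a',d\leq b'\}$ contains the core, $E_\lambda\cap\{r>a'\}$ and $F_\lambda\cap\{d<b'\}$. Thus $M(a',b')>\alpha(b'-a')$ for small $\eta$, again a contradiction. The open set $U_E\cap U_F$ is therefore empty. Two disjoint proper open subsets cannot cover $[0,1]$.
\end{proof}

\subsection{Inside the core}

The core must use the full capacity at all times. We cut it repeatedly by lines, so that every part stays convex and its marginals stay log-concave. Repeated cutting is used for the same reason in the localization method~\cite{ls}. We need two facts in one dimension.

\begin{myclaim}
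\label{cl:1d}
Let $g$ be log-concave on $[a,b]$, with mean $\alpha$, and let $G(u)=\int_a^u g-\alpha(u-a)$.
\begin{itemize}
\item[(i)] If $G(u)=0$ and $a<u<b$, then $g(u)\geq\alpha$.
\item[(ii)] If $g(a)\geq\alpha$, or if $G\geq0$ near $a$, then $G\geq0$ on $[a,b]$. The mirror statement holds at $b$.
\end{itemize}
\end{myclaim}

\begin{proof}
The set $\{g\geq\alpha\}$ is an interval. In (i), it has points on both sides of $u$. In (ii), suppose $G(u)<0$. The interval then has a point to the right of $u$. By hypothesis, it also contains $a$ or points arbitrarily close to $a$. So it contains $(a,u)$, which contradicts $G(u)<0$.
\end{proof}

A \emph{piece} consists of a convex set $Z\subset\Pi$, a time interval $[a,b]$ with $a<b$, and a parameter interval $[\lambda,\lambda']\subset[0,1]$, such that:
\begin{itemize}
\item[(P1)] $a\leq\sigma_\lambda\leq\sigma_{\lambda'}\leq b$ on $Z$;
\item[(P2)] $\mu(Z)=\alpha(b-a)$;
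\item[(P3)] for all $u\in[a,b]$,
\begin{align*}
\mu(Z\cap\{\sigma_\lambda\leq u\})&\geq\alpha(u-a),\\
\mu(Z\cap\{\sigma_{\lambda'}\geq u\})&\geq\alpha(b-u).
\end{align*}
\end{itemize}
The \emph{length} of the piece is $b-a$. The core of a locally tight interval is a piece with parameters $[0,1]$. Indeed, local tightness gives the first inequality of (P3) near $a$ and the second near $b$, and Claim~\ref{cl:1d}(ii) extends them.

The next claim is the main step: every piece can be split.

\begin{myclaim}
\label{cl:split}
For every piece, there are $u\in(a,b)$ and $\nu\in[\lambda,\lambda']$ such that both
\begin{gather*}
(Z\cap\{\sigma_\nu\leq u\},\,[a,u],\,[\lambda,\nu]),\\
(Z\cap\{\sigma_\nu>u\},\,[u,b],\,[\nu,\lambda'])
\end{gather*}
are pieces.
\end{myclaim}

\begin{proof}
If $\lambda=\lambda'$, both inequalities of (P3) are equalities, and any $u$ works. Otherwise, take $(\sigma_\lambda,\sigma_{\lambda'})$ as new coordinates and rescale time. We may then assume $[a,b]=[\lambda,\lambda']=[0,1]$, so that $Z\subset\{0\leq r\leq d\leq1\}$.

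Let $h$ be the upper semicontinuous hull of $f\mathbf{1}_Z$. It is bounded and log-concave, and it equals $f\mathbf{1}_Z$ almost everywhere. By the reverse Fatou lemma and (P3),
$$\int_0^1h(0,s)\,ds\geq\limsup_{r\downarrow0}\int_0^1h(r,s)\,ds\geq\alpha.$$
The same holds on the side $d=1$. Choose $s_0,s_1\in(0,1]$ with
\begin{equation}
\label{eq:sides}
\int_0^{s_0}h(0,s)\,ds=\int_0^{s_1}h(1-s,1)\,ds=\alpha.
\end{equation}
We look for a cut that leaves the first of these two segments on its early side and the second on its late side. For $0<u<1$, put
$$\nu_-(u)=\max\Bigl(0,1-\frac{1-u}{s_1}\Bigr),\quad \nu_+(u)=\min\Bigl(1,\frac{u}{s_0}\Bigr).$$
Then $\nu_-(u)\leq u\leq\nu_+(u)$. For $\nu$ between these two values, the first segment lies in $\{\sigma_\nu\leq u\}$ and the second lies in $\{\sigma_\nu\geq u\}$.

The cut must also divide the work correctly. Let
$$m(u,\nu)=\mu(Z\cap\{\sigma_\nu\leq u\})-\alpha u.$$
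This function is continuous, and nonincreasing in $\nu$. For $u<s_0$, the condition $\sigma_{\nu_+(u)}\leq u$ reads $r\leq u(1-s/s_0)$. Therefore
$$\frac{m(u,\nu_+(u))}{u}+\alpha=\int_0^{s_0}\!\!\int_0^{1-s/s_0}\!\!h(uq,uq+s)\,dq\,ds.$$
As $u\downarrow0$, the upper limit of the right side is at most $\int_0^{s_0}(1-s/s_0)h(0,s)\,ds$, which is less than $\alpha$. So $m(u,\nu_+(u))<0$ near $0$. Symmetrically, $m(u,\nu_-(u))>0$ near $1$.

The sets $\{u:m(u,\nu_+(u))\leq0\}$ and $\{u:m(u,\nu_-(u))\geq0\}$ are thus nonempty and closed in $(0,1)$. They cover $(0,1)$, because $m$ is nonincreasing in $\nu$. Hence they share a point $u$, and $m(u,\nu)=0$ for some $\nu\in[\nu_-(u),\nu_+(u)]$.

Both halves satisfy (P1) and (P2). By Claim~\ref{cl:1d}(i), the marginal of $h$ in the variable $\sigma_\nu$ is at least $\alpha$ at $u$. By~\eqref{eq:sides}, the marginal of $h\mathbf{1}_{\{\sigma_\nu\leq u\}}$ in $r$ is at least $\alpha$ at $0$, and the marginal of $h\mathbf{1}_{\{\sigma_\nu\geq u\}}$ in $d$ is at least $\alpha$ at $1$. Claim~\ref{cl:1d}(ii), applied on $[0,u]$ and on $[u,1]$, now gives the four inequalities of (P3).
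\end{proof}

The cuts may be very uneven, so a limit argument is needed to make all pieces short. A \emph{dissection} is a partition of the core into pieces with two properties. First, their time intervals lie in that of the core and have disjoint interiors. Second, if $z\leq z'$ lie in different pieces, the upper parameter of the piece of $z$ is at most the lower parameter of the piece of $z'$. Pieces have positive measure, so a dissection is countable.

\begin{myclaim}
\label{cl:dissect}
For every $\delta>0$, the core of a locally tight interval has a dissection into pieces of length at most $\delta$.
\end{myclaim}

\begin{proof}
We use a standard exhaustion argument, as in~\cite{bb}. Say that $\mathcal{D}'$ \emph{refines} $\mathcal{D}$ if each piece of $\mathcal{D}'$ is contained, with its two intervals, in a piece of $\mathcal{D}$, and if the pieces of $\mathcal{D}$ of length at most $\delta$ are unchanged. Let $\Sigma(\mathcal{D})$ be the sum of the squared lengths. It does not increase under refinement. Splitting a piece longer than $\delta$ by Claim~\ref{cl:split} gives a dissection, because $\sigma_\nu$ is nondecreasing. This refinement has a strictly smaller $\Sigma$.

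Let $\mathcal{D}_1$ consist of the core alone. Let $\mathcal{D}_{k+1}$ be a refinement of $\mathcal{D}_k$ whose $\Sigma$ is within $1/k$ of the infimum over all refinements of $\mathcal{D}_k$.

For each point, intersect the successive pieces that contain it, and intersect their intervals too. If one of these pieces has length at most $\delta$, the sequence is eventually constant. Otherwise the limiting time interval has length at least $\delta$, and the limit is again a piece. Indeed, convexity and (P1) pass to the limit directly. So do (P2) and (P3), by dominated convergence, since lines have measure zero.

Points in distinct limit pieces are separated at a finite stage. So the limit pieces form a dissection $\mathcal{D}$, which refines every $\mathcal{D}_k$. Any refinement $\mathcal{D}'$ of $\mathcal{D}$ satisfies
$$\Sigma(\mathcal{D})\leq\Sigma(\mathcal{D}_{k+1})\leq\Sigma(\mathcal{D}')+1/k$$
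for all $k$. Hence $\mathcal{D}$ has no piece longer than $\delta$.
\end{proof}

Putting the two parts together gives a min-max theorem.

\begin{mythm}[Continuous schedules]
\label{th:fluid}
Let $\mu$ be a nonzero measure on $\Pi$ with bounded support and a bounded log-concave density. For $\alpha>0$, the following are equivalent.
\begin{itemize}
\item[(a)] $M(a,b)\leq\alpha(b-a)$ for all $a<b$.
\item[(b)] For every $\delta>0$, there is a nondecreasing $\theta:\Pi\to[0,1]$ such that $\mu\{\sigma_\theta\in J\}\leq\alpha(|J|+2\delta)$ for every interval $J$.
\end{itemize}
Both hold if some interval is locally tight.
\end{mythm}

\begin{proof}
Suppose that $[a,b]$ is locally tight. Take $\lambda$ from Claim~\ref{cl:outer} and a dissection from Claim~\ref{cl:dissect}. Set $\theta=1$ on $F_\lambda$ and $\theta=0$ on $E_\lambda\setminus F_\lambda$. On each piece, set $\theta$ to its lower parameter. This function is nondecreasing.

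Outside the core, $\sigma_\theta$ equals $r<a$ on the early part and $d>b$ on the late part. These parts contribute at most $\alpha|J\setminus[a,b]|$. On a piece, $\sigma_\theta$ lies in its time interval, by (P1). The time intervals that meet $J$ have total length at most $|J\cap[a,b]|+2\delta$. With (P2), this proves (b).

Assume (a). The ratio $M(a,b)/(b-a)$ attains a maximum $\alpha'\in(0,\alpha]$, because the support is bounded and $M(a,b)=\Oh((b-a)^2)$. A maximizer is locally tight for $\alpha'$, which gives (b). Conversely, $\sigma_\theta\in[a,b]$ whenever $r\geq a$ and $d\leq b$. So (b) implies (a) as $\delta\to0$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Let $W(a,b)$ be the total weight of the tasks with $\tl(X)\geq a$ and $\bl(X)\geq b$. In a schedule of makespan $T$, these tasks run within $[a,T-b]$. This gives the following form of the bound of~\cite{fb}.

\begin{myclaim}
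\label{cl:lower}
In any task graph, $P(T)\geq H(T)$ and $\OPT(p)\geq B(p)$, where
\begin{align*}
H(T)&=\max_{a,b}\frac{W(a,b)}{T-a-b},\\
B(p)&=\max\Bigl(CP,\ \max_{a,b}\Bigl(a+b+\frac{W(a,b)}{p}\Bigr)\Bigr),
\end{align*}
and $a,b\geq0$ range over the pairs with $W(a,b)>0$.
\end{myclaim}

The \emph{ALAP bound} of~\cite{ql} corresponds to $a=0$. For an affine family, the continuous counterparts of $H$ and $B$ are
\begin{align*}
\rho(\tau)&=\max_{a,b\geq0,\ a+b<\tau}\frac{V(a,b)}{\tau-a-b}\qquad(\tau\geq c),\\
\tau_\alpha&=\max\Bigl(c,\ \sup_{a,b\geq0,\ V(a,b)>0}\Phi_\alpha(a,b)\Bigr),
\end{align*}
where $\Phi_\alpha(a,b)=a+b+V(a,b)/\alpha$. Equivalently, $\tau_\alpha$ is the least $\tau\geq c$ with $\rho(\tau)\leq\alpha$.

To compare the discrete and continuous quantities, fix a constant $A>c$ and let $CP\leq T\leq At$. Put
$$\tau=\max(c,T/t),\qquad z_X=(r_X,d_X)/t\in\Pi.$$
From now on, the constants in $\Oh(\cdot)$ depend only on the family and on $A$.

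\begin{myclaim}
\label{cl:count}
In an affine family:
\begin{itemize}
\item[(i)] a square of side $1/t$ contains $z_X$ for $\Oh(t^{n-2})$ regular tasks $X$;
\item[(ii)] for every down-set $D$, the tasks with $z_X\in D$ have total weight $t^n\mu_\tau(D)+\Oh(t^{n-1})$.
\end{itemize}
\end{myclaim}

\begin{proof}
In (i), the positions lie in a set of diameter $\Oh(t)$ on which two fixed independent linear forms vary by $\Oh(1)$. Such a set has $\Oh(t^{n-2})$ integer points.

For (ii), a down-set of $\Pi$ is the trace of a down-set of $\R^2$, so we take $D$ to be the latter. The tasks set aside and those near the boundary of $t\Omega$ weigh $\Oh(t^{n-1})$ in total. To every other position $v$, attach the cube $(v+[0,1)^n)/t$. By (A3), its image under $(x,\tau-y)$, together with the points $z_X$ of its tasks, forms a set of diameter at most $\eta=\Oh(1/t)$.

If this set lies inside $D$ or outside $D$, the cube causes no error. Otherwise the set lies in $(D+(\eta,\eta))\setminus(D-(\eta,\eta))$. This difference meets each line of slope one in a segment of length $\Oh(\eta)$, so its measure is $\Oh(1/t)$.
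\end{proof}

A quadrant $\{r\geq a,d\leq b\}$ is the difference of two nested down-sets, and shifting its sides by $\Oh(1/t)$ changes its measure by $\Oh(1/t)$. Therefore
\begin{equation}
\label{eq:WV}
W(at,bt)=t^nV(a,b)+\Oh(t^{n-1}).
\end{equation}
We have $V(a,b)=\Oh((\tau-a-b)^2)$ and $\rho(\tau)\geq V(0,0)/A$. So $\rho(\tau)$ lies between two positive constants, and $\tau-a-b$ is bounded away from zero at a maximizer. Hence
\begin{equation}
\label{eq:H}
H(T)\geq\bigl(\rho(\tau)-\Oh(1/t)\bigr)t^{n-1}.
\end{equation}
Similarly, if $p=\alpha t^{n-1}$ with $\alpha$ in a fixed compact subset of $(0,\infty)$, then
\begin{equation}
\label{eq:B}
B(p)=\tau_\alpha t+\Oh(1).
\end{equation}
This follows from~\eqref{eq:WV}, since a pair at which only one of $W(at,bt)$ and $V(a,b)$ vanishes contributes at most $ct+\Oh(1)$ to either side.

\section{Tightness of the lower bounds}
\label{sec:tight}

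Theorem~\ref{th:fluid} controls the load on average. In the task graph, the load may still oscillate on the time scale of a single task, for instance between panel and update phases. We remove the oscillation with random delays, an idea due to Leighton, Maggs and Rao~\cite{lmr}. Our delay is a slowly varying function of the slack. The last term of Claim~\ref{cl:room} absorbs it, and tasks of zero slack do not move.

\begin{mythm}[Number of processing units]
\label{th:proc}
Consider an affine family and a constant $A>c$. Uniformly for $CP\leq T\leq At$, with $\tau=\max(c,T/t)$,
\begin{align*}
P(T)&=\bigl(1+\Oh(t^{-1/6})\bigr)H(T)\\
&=\bigl(\rho(\tau)+\Oh(t^{-1/6})\bigr)t^{n-1}.
\end{align*}
In particular, $P(CP)=(\rho(c)+o(1))t^{n-1}$.
\end{mythm}

\begin{proof}
Let $t$ be large, $\eps=t^{-1/6}$ and $\alpha=\rho(\tau)$. By Claim~\ref{cl:lower} and~\eqref{eq:H}, it suffices to find starting times that meet the deadline $T$, with at most $(\alpha+\Oh(\eps))t^{n-1}$ tasks running at any instant. Units can then be assigned greedily, in order of starting time.

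\emph{Making room.} The measure $\mu_\tau$ satisfies condition (a) of Theorem~\ref{th:fluid}. Let $\mu'$ be its image under the linear map $L=(\sigma_\eps,\sigma_{1-\eps})$, which shrinks each window slightly. Then $\mu'$ has a bounded log-concave density on $\Pi$. Its confined work satisfies both
\begin{align*}
M'(a,b)&\leq\alpha(b-a+2\eps\tau),\\
M'(a,b)&=\Oh((b-a)^2).
\end{align*}
We use the second bound when $b-a$ is below a small constant, and the first otherwise. This shows that $\mu'$ satisfies (a) with capacity $\alpha'=\alpha+\Oh(\eps)$.

Let $\theta'$ be given by (b) for $\mu'$ with $\delta=1/t$, and put $\theta=\eps+(1-2\eps)\,\theta'\circ L$. Then $\theta$ is nondecreasing with values in $[\eps,1-\eps]$, and $\sigma_\theta=\sigma_{\theta'}\circ L$. By Claim~\ref{cl:room}, the sublevel sets of $\sigma_\theta$ are down-sets. Claim~\ref{cl:count}(ii) thus gives, for every time interval $J$,
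\begin{equation}
\label{eq:avg}
\sum_{X:\ t\sigma_\theta(z_X)\in J}w(X)\leq\bigl(\alpha'|J|+\Oh(1)\bigr)t^{n-1}.
\end{equation}

\emph{The schedule.} Put $\Lambda=\eps^{-1}$, $\gamma=\eps^{-2}$ and $\omega=\eps^{-3}$. For $j\geq0$, call $[j\omega,j\omega+\gamma)$ a \emph{gap} and $[j\omega+\gamma,(j+1)\omega)$ a \emph{strip}. Draw independent variables $\xi_j$, uniform in $[0,\Lambda]$. Let $\xi$ be the continuous function with $\xi(0)=0$ that equals $\xi_j$ on strip $j$ and is affine on each gap. It is $\eps$-Lipschitz. With $s_X=d_X-r_X$, we start task $X$ at time
$$S(X)=t\,\sigma_\theta(z_X)+\xi(s_X).$$
By Claim~\ref{cl:room}, whenever $z_X\leq z_Y$,
\begin{equation}
\label{eq:steep}
S(Y)-S(X)\geq\min(r_Y-r_X,\ d_Y-d_X).
\end{equation}
So all dependencies are respected. Also $0\leq\xi(s)\leq\eps s$ and $\theta\leq1-\eps$, so $r_X\leq S(X)\leq d_X$. The deadline is therefore met for every outcome of the $\xi_j$.

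\emph{A deterministic bound.} Cut time into $\Oh(t/\eps)$ slots of length $\eps$, and fix a slot. Consider the regular tasks that meet it and whose slack lies in a given interval of length one. Their starting times differ by $\Oh(1)$. If two of them have $r_Y-r_X\geq1$, then~\eqref{eq:steep} gives $S(Y)-S(X)\geq r_Y-r_X-1$. Their ASAP times thus differ by $\Oh(1)$, and so do their ALAP times. By Claim~\ref{cl:count}(i), there are $\Oh(t^{n-2})$ such tasks.

Slacks are at most $At$, and the gaps in that range have total length $\Oh(\eps t)$. So the gaps contribute $\Oh(\eps t^{n-1})$ tasks to the slot. The paths set aside in (A2) contribute $\Oh(t^{n-2})$. The number $N_j$ of regular tasks of strip $j$ that meet the slot is $\Oh(\omega t^{n-2})$, and it depends only on $\xi_j$.

\emph{Concentration.} A task $X$ of a strip meets the slot with probability at most $(w(X)+\eps)/\Lambda$. This probability is zero unless $t\sigma_\theta(z_X)$ lies in a fixed interval of length $\Lambda+\Oh(1)$. By~\eqref{eq:avg},
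\begin{align*}
\mathbb{E}\sum_jN_j&\leq\frac{1+\Oh(\eps)}{\Lambda}\bigl(\alpha'\Lambda+\Oh(1)\bigr)t^{n-1}\\
&=\bigl(\alpha+\Oh(\eps)\bigr)t^{n-1}.
\end{align*}
Hoeffding's inequality~\cite{hoeffding} states that a sum of $k$ independent variables in $[0,R]$ exceeds its mean by $u$ with probability at most $\exp(-2u^2/(kR^2))$. Here $k=\Oh(t/\omega)$ and $R=\Oh(\omega t^{n-2})$. For $u=\eps t^{n-1}$, the ratio $u^2/(kR^2)$ is at least a constant times $\eps^2t/\omega=t^{1/6}$. A union bound over the slots gives the required schedule.

The last assertion follows from the continuity of $\rho$.
\end{proof}

\begin{mythm}[Optimal makespan]
\label{th:main}
For every affine family,
$$\sup_{p\geq1}\frac{\OPT(p)}{B(p)}\longrightarrow1\qquad(t\to\infty).$$
If $p=\alpha t^{n-1}$, with $\alpha$ in a fixed compact subset of $(0,\infty)$, then $\OPT(p)=\tau_\alpha t+\Oh(t^{5/6})$.
\end{mythm}

\begin{proof}
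On a compact range of $\alpha$, the value $\tau_\alpha$ is bounded. For $a,b\geq0$ with $V(a,b)>0$, we have $V(a,b)\leq\alpha(\tau_\alpha-a-b)$. Hence, for $\zeta>0$,
$$\rho(\tau_\alpha+\zeta)\leq\frac{\alpha\,\tau_\alpha}{\tau_\alpha+\zeta}.$$
Take $\zeta=Ct^{-1/6}$ with $C$ a large constant. For large $t$, Theorem~\ref{th:proc} gives $P((\tau_\alpha+\zeta)t)\leq p$. With~\eqref{eq:B}, this proves both statements on the compact range.

For any $\alpha$, we have $\OPT(p)\leq TW/p+CP$~\cite{graham} and $B(p)\geq\max(TW/p,CP)$. The ratio is thus $1+\Oh(\min(\alpha,1/\alpha))$, which is as close to $1$ as we wish outside a large compact range.
\end{proof}

Linear independence cannot be dropped from the assumptions. Take $t$ layers of $t$ independent unit tasks, with a single unit task as a barrier between consecutive layers. The levels are affine, but their sum is constant. For even $t$ and $p=t/2$, we have $\OPT(p)=3t-1$ and $B(p)=2t+\Oh(1)$. Convexity cannot be dropped either, as an example at the end of the next section shows.

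\section{The tiled factorizations}
\label{sec:fact}

To find the levels of a graph, we bound them from below by explicit paths and from above by potentials. A \emph{potential} is a function $\varphi$ with $\varphi(Y)-\varphi(X)\geq w(X)$ on every edge $X\to Y$. In a graph with a single source and a single sink, it satisfies
\begin{align*}
\tl(X)&\leq\varphi(X)-\varphi(\text{source}),\\
\bl(X)&\leq\varphi(\text{sink})-\varphi(X)+\Oh(1).
\end{align*}

\subsection{Cholesky and LU}

We use the graph of~\cite{ql}. Its tasks are $C_k$, $T_{i,k}$, $S_{i,k}$ and $G_{i,j,k}$ (POTRF, TRSM, SYRK and GEMM), with strictly decreasing indices in $\{1,\dots,t\}$. Its edges are $C_k\to T_{i,k}\to S_{i,k}$, the edges from $T_{i,k}$ and $T_{j,k}$ to $G_{i,j,k}$, and the chains
\begin{gather*}
S_{i,1}\to\dots\to S_{i,i-1}\to C_i,\\
G_{i,j,1}\to\dots\to G_{i,j,j-1}\to T_{i,j}.
\end{gather*}
The weights $w_C,w_T,w_S,w_G$ are arbitrary positive constants. Bottom levels for this graph are computed in~\cite{ql,blqs}; we derive what we need directly. Put
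\begin{align*}
c&=\max(w_C+w_T+w_S,\ w_T+w_G),\\
c'&=\max(w_S,\ w_T+w_G).
\end{align*}

LU without pivoting has tasks $(i,j,k)$ with $k\leq\min(i,j)$. We give its two triangular solves the same weight. Transposition is then an automorphism of its graph, and the quotient is the Cholesky graph with $w_S=w_G$. Paths lift from the quotient, so the two graphs have the same levels.

\begin{myclaim}
\label{cl:chol}
Cholesky and LU without pivoting are affine families, with $\Omega=\{0\leq k\leq j\leq i\leq1\}$ and
$$x=ck,\quad y=w_G(j-k)+c'(i-j)+c(1-i).$$
Here $w_0=\kappa w_G$, where $\kappa=1$ for Cholesky and $\kappa=2$ for LU. In the definition of $\tau_\alpha$, one may take $a=0$.
\end{myclaim}

\begin{proof}
Set aside the chains of tasks $S_{i,k}$. Place $C_k$, $T_{i,k}$ and $G_{i,j,k}$ at $(k,k,k)$, $(i,k,k)$ and $(i,j,k)$. For LU, place each task where its image in the quotient lies.

A first potential equals $ck$ on $C_k$, $ck+w_C$ on $T_{i,k}$, and $ck+w_C+w_T$ on $S_{i,k}$ and $G_{i,j,k}$. A second one is
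\begin{align*}
\psi(C_i)&=ci,\qquad \psi(S_{i,k})=ci-w_S(i-k),\\
\psi(T_{i,j})&=ci-c'(i-j)+w_C+c'-c,\\
\psi(G_{i,j,k})&=\psi(T_{i,j})-w_G(j-k).
\end{align*}
The edge inequalities follow from the definitions of $c$ and $c'$, and from $c\geq c'$.

The diagonal path $C_1,T_{2,1},S_{2,1},C_2,\dots$ weighs $w_C+w_T+w_S$ per step. The row path $T_{i,1},G_{i,2,1},T_{i,2},\dots$ weighs $w_T+w_G$ per step. The heavier of the two gives the top level $ck-\Oh(1)$.

For the bottom level, follow the chain from $G_{i,j,k}$ to $T_{i,j}$. Continue to $C_i$ at rate $c'$, by the row path or by the SYRK chain. Then go to $C_t$ at rate $c$, by the diagonal path or by the last row. This proves (A1)--(A3).

Finally, the section of $\Omega\cap\{y\geq b\}$ at height $k$ shrinks as $k$ grows. So $V$, and hence $\Phi_\alpha$, is convex in $a\geq0$. The supremum over $a$ is reached at $a=0$ or at the point where $V$ becomes zero. At that point, $\Phi_\alpha=a+b\leq c$.
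\end{proof}

The ALAP bound is therefore asymptotically tight for these two factorizations, for all such kernel weights.

It is easy to evaluate in any affine family. The derivative of $\Phi_\alpha(0,b)$ is $1-g(b)/\alpha$, where $g$ is the log-concave density of the work in the variable $y$. Let $b_0$ be the first point where $g$ reaches $\alpha$, assuming that there is one. Then $\Phi_\alpha(0,b)$ increases up to $b_0$, decreases, and may increase again to a final value at most $c$. The scaled ALAP bound is thus
\begin{equation}
\label{eq:alap}
\max\bigl(c,\Phi_\alpha(0,b_0)\bigr).
\end{equation}
Here the set $\{y<b\}$ is a simplex for $b\leq w_G$, and
$$V(0,b)=\frac{\kappa w_G}{6}-\frac{\kappa b^3}{6cc'}.$$
As long as $b_0\leq w_G$, we get
\begin{equation}
\label{eq:chol}
b_0=\sqrt{\frac{2cc'\alpha}{\kappa}},\qquad \Phi_\alpha(0,b_0)=\frac{\kappa w_G}{6\alpha}+\frac{2b_0}{3}.
\end{equation}

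\subsection{QR}

We consider QR with a flat tree and TS kernels~\cite{blkd,bjlr}, on $m\times t$ tiles, where $m=\lfloor\beta t\rfloor$ for a fixed $\beta\geq1$. The tasks are the triples $(i,j,k)$ with $1\leq k\leq i\leq m$ and $k\leq j\leq t$. The edges are
\begin{gather*}
(i,j,k)\to(i+1,j,k),\qquad(i,j,k)\to(i,j,k+1),\\
(i,k,k)\to(i,j,k)\quad\text{for }j>k,
\end{gather*}
whenever both ends exist. For $i>k$, a task is a TSQRT of weight $w_P$ if $j=k$, and a TSMQR of weight $w_U$ otherwise. We assume $w_P\leq w_U$. For $i=k$, the corresponding tasks are GEQRT and UNMQR, and we assume that their weights are at most $w_P$ and $w_U$ respectively. The flop-based weights of these four kernels are $6$, $12$, $4$ and $6$.

\begin{myclaim}
\label{cl:qr}
Under these assumptions, flat-tree QR is an affine family, with $\Omega=\{0\leq k\leq j\leq1,\ k\leq i\leq\beta\}$, $w_0=w_U$, $c=(\beta+1)w_U+w_P$ and
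\begin{align*}
x&=w_U\,i+(w_U+w_P)k,\\
y&=w_U(\beta-i)+w_P(1-j)+w_U(1-k).
\end{align*}
\end{myclaim}

\begin{proof}
Set aside the paths $(i,1,1)_i$ and $(i,t,t)_i$. The two potentials are
$$w_Ui+(w_U+w_P)k+w_P\mathbf{1}_{j>k},\quad w_Ui+w_Pj+w_Uk.$$
To reach $(i,j,k)$ with $k\geq2$, go down from $(1,2,1)$ to $(i,2,1)$. Then follow $(i,2,2)$, $(i,3,2)$, $(i,3,3),\dots$ up to $(i,k,k)$, and move to column $j$. If $k=1$, simply go down column $j$.

To leave $(i,j,k)$ with $j>k$, go down to $(m,j,k)$ and on to $(m,j,j)$. Then follow $(m,j+1,j)$, $(m,j+1,j+1),\dots$ to the sink. If $j=k$, first move to column $k+1$. These paths match the potentials up to $\Oh(1)$.
\end{proof}

Now take $\beta=1$ and flop-based weights, so that $c=30$, and let $0\leq a,b\leq12$. The sets $\{x<a\}$ and $\{y<b\}$ are disjoint in $\Omega$, because $x+y=30-6(j-k)\geq24$.

The first set lies above a triangle of the $(i,k)$-plane, of area $a^2/720$ and with centroid at $k=a/90$. Its fibers have length $1-k$. The second set is the union of two simplices, of volumes $b^3/(6\cdot12\cdot18\cdot30)$ and $b^3/(6\cdot12\cdot24\cdot30)$. Hence
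$$V(a,b)=4-\frac{a^2}{60}+\frac{a^3}{5400}-\frac{7b^3}{12960}.$$
This function is concave on $[0,12]^2$. For $0<\alpha<7/30$, the function $\Phi_\alpha$ therefore has a local maximum at the interior point
$$a_0=30\bigl(1-\sqrt{1-2\alpha}\bigr),\qquad b_0=12\sqrt{30\alpha/7}.$$

Suppose that $\tau=\Phi_\alpha(a_0,b_0)$ is at least $c$. Then $[a_0,\tau-b_0]$ is locally tight for $\mu_\tau$. The last statement of Theorem~\ref{th:fluid} gives $\rho(\tau)\leq\alpha$, so $\tau_\alpha=\tau$. No formula for $V$ is needed outside $[0,12]^2$.

\subsection{Closed forms}

The flop-based weights $(w_C,w_T,w_S,w_G)$ are $(1,3,3,6)$ for Cholesky and $(2,3,6,6)$ for LU.

\begin{mythm}[The three factorizations]
\label{th:fact}
Consider Cholesky, LU without pivoting, or flat-tree QR with TS kernels, on $t\times t$ tiles with flop-based weights. Then $c$ equals $9$, $11$ or $30$. Define respectively
\begin{align*}
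F(\alpha)&=\frac1\alpha+6\sqrt{2\alpha},\\
F(\alpha)&=\frac2\alpha+2\sqrt{11\alpha},\\
F(\alpha)&=30+\frac{10(1-2\alpha)^{3/2}-6}{\alpha}+8\sqrt{\frac{30\alpha}{7}}.
\end{align*}
Let $\alpha^*$ be the least positive root of $F(\alpha)=c$. For fixed $\alpha>0$,
$$\OPT(\lceil\alpha t^2\rceil)=F\bigl(\min(\alpha,\alpha^*)\bigr)\,t+\Oh(t^{5/6}).$$
The least number of units that finish in exactly the time $CP$ is $(\alpha^*+o(1))t^2$.
\end{mythm}

\begin{proof}
Formula~\eqref{eq:chol} equals $F(\alpha)$. It is valid for $\alpha\leq2/9$ for Cholesky, and for $\alpha\leq4/11$ for LU. For QR, substitution gives $\Phi_\alpha(a_0,b_0)=F(\alpha)$ for $\alpha<7/30$. In each case $\alpha^*$, given in Table~\ref{tab}, lies inside this range. So $\tau_\alpha=F(\alpha)$ for $\alpha\leq\alpha^*$. Since $\tau_\alpha$ is nonincreasing and at least $c$, it equals $c$ beyond $\alpha^*$, and $\rho(c)=\alpha^*$. Theorems~\ref{th:proc} and~\ref{th:main} conclude the proof.
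\end{proof}

\begin{table}
\renewcommand{\arraystretch}{1.3}
\caption{Units needed to reach the critical path, divided by $t^2$, as $t\to\infty$ (rounded)}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & $TW/CP$ & ALAP bound & Optimum $\alpha^*$\\
\hline
Cholesky & 0.1111 & 0.1879 & 0.1879\\
\hline
LU & 0.1818 & 0.2633 & 0.2633\\
\hline
QR & 0.1333 & 0.1731 & 0.2110\\
\hline
\end{tabular}
\end{table}

For Cholesky, $F(\alpha)t=t^3/p+6\sqrt{2p}$ is the leading part of the lower bound of~\cite{ql}. For QR with $\alpha<7/30$, formula~\eqref{eq:alap} gives only $\max(30,4/\alpha+8\sqrt{30\alpha/7})$. With $p=0.174t^2$, for example, the ALAP bound is about $30t$, whereas the optimum is about $32.7t$. The difference arises because the flat tree releases its parallelism gradually, so units are idle at the start as well as at the end.

We can now see that convexity is needed. Run two Cholesky factorizations with flop-based weights, one strictly after the other. After a suitable translation of each copy, the levels are affine on a union of two simplices. For $\alpha\leq1/18$, the optimum divided by $t$ tends to $2F(\alpha)$. In the scaled bound, pairs with $a\geq9$ or $b\geq9$ give at most $18+1/\alpha\leq2/\alpha$. The other pairs give $\Phi_\alpha(a,0)+\Phi_\alpha(0,b)\leq1/\alpha+F(\alpha)$. The bound thus falls short by at least $(6\sqrt{2\alpha}-o(1))t$.

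\section{Conclusion}

For an affine family on identical units without communication costs, the ASAP and ALAP times determine the optimal makespan and the optimal number of units, up to lower-order terms. The only obstruction to meeting a deadline is, asymptotically, a single time interval to which too much work is confined. For these algorithms, the bound $B(p)$ is therefore an asymptotically exact reference for a practical schedule, and it remains so with measured kernel weights that satisfy the conditions of Section~\ref{sec:fact}.

Three questions remain open. First, our proof shows that good schedules exist, but it does not say whether a simple priority rule attains the bound in every affine family. Second, the relative error $t^{-1/6}$ comes from the random delays, and we have no reason to think that it is optimal. Third, loop nests with uniform dependencies on a polytope generally have levels that are only concave and piecewise affine. We do not know how far $B(p)$ can be from the optimum in that larger class.

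\begin{thebibliography}{99}

\bibitem{graham}
R.~L. Graham, ``Bounds for certain multiprocessing anomalies,'' \emph{Bell System Technical Journal}, vol.~45, no.~9, pp. 1563--1581, 1966.

\bibitem{ql}
W.~Quach and J.~Langou, ``A makespan lower bound for the scheduling of the tiled Cholesky factorization based on ALAP scheduling,'' arXiv:1510.05107, 2015.

\bibitem{hu}
T.~C. Hu, ``Parallel sequencing and assembly line problems,'' \emph{Operations Research}, vol.~9, no.~6, pp. 841--848, 1961.

\bibitem{fb}
E.~B. Fern\'andez and B.~Bussell, ``Bounds on the number of processors and time for multiprocessor optimal schedules,'' \emph{IEEE Trans. Computers}, vol. C-22, no.~8, pp. 745--751, 1973.

\bibitem{thesis}
H.~Bouwmeester, ``Tiled algorithms for matrix computations on multicore architectures,'' Ph.D. thesis, University of Colorado, 2012, arXiv:1303.3182.

\bibitem{blqs}
O.~Beaumont, J.~Langou, W.~Quach, and A.~Shilova, ``A makespan lower bound for the tiled Cholesky factorization based on ALAP schedule,'' in \emph{Euro-Par 2020}, hal-02487920.

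\bibitem{bjlr}
H.~Bouwmeester, M.~Jacquelin, J.~Langou, and Y.~Robert, ``Tiled QR factorization algorithms,'' in \emph{SC'11}, 2011, arXiv:1104.4475.

\bibitem{cmrt}
M.~Cosnard, M.~Marrakchi, Y.~Robert, and D.~Trystram, ``Parallel Gaussian elimination on an MIMD computer,'' \emph{Parallel Computing}, vol.~6, no.~3, pp. 275--296, 1988.

\bibitem{mr}
M.~Marrakchi and Y.~Robert, ``Optimal algorithms for Gaussian elimination on an MIMD computer,'' \emph{Parallel Computing}, vol.~12, pp. 183--194, 1989.

\bibitem{ces}
P.~Cappello, \"O.~E\u{g}ecio\u{g}lu, and C.~Scheiman, ``Processor-time-optimal systolic arrays,'' \emph{Parallel Algorithms and Applications}, vol.~15, 2000.

\bibitem{dkr}
A.~Darte, L.~Khachiyan, and Y.~Robert, ``Linear scheduling is nearly optimal,'' \emph{Parallel Processing Letters}, vol.~1, no.~2, pp. 73--81, 1991.

\bibitem{feautrier}
P.~Feautrier, ``Some efficient solutions to the affine scheduling problem, Part I: One-dimensional time,'' \emph{Int. J. Parallel Programming}, vol.~21, no.~5, pp. 313--348, 1992.

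\bibitem{prekopa}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp. 335--343, 1973.

\bibitem{ls}
L.~Lov\'asz and M.~Simonovits, ``Random walks in a convex body and an improved volume algorithm,'' \emph{Random Structures and Algorithms}, vol.~4, no.~4, pp. 359--412, 1993.

\bibitem{bb}
H.~Br\'ezis and F.~E. Browder, ``A general principle on ordered sets in nonlinear functional analysis,'' \emph{Advances in Mathematics}, vol.~21, pp. 355--364, 1976.

\bibitem{lmr}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao, ``Packet routing and job-shop scheduling in $O$(congestion + dilation) steps,'' \emph{Combinatorica}, vol.~14, no.~2, pp. 167--186, 1994.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp. 13--30, 1963.

\bibitem{blkd}
A.~Buttari, J.~Langou, J.~Kurzak, and J.~Dongarra, ``A class of parallel tiled linear algebra algorithms for multicore architectures,'' \emph{Parallel Computing}, vol.~35, no.~1, pp. 38--53, 2009.

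\end{thebibliography}
\end{document}
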